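# Bandits with Nearly Single-Peaked Preferences: The Exact Price of Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner matches $U$ users to $K$ arms for $T$ rounds, subject to a budget. Ben-Porat, Keinan and Torkan showed that single-peaked preferences permit efficient learning, and that preferences at distance $\gamma$ from this class add at most $O(\gamma UKT)$ to the regret. We determine how far this linear term can be reduced. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner brings it down to $(2-\varepsilon)\gamma UT$, even if it is given the order of the arms and all expected rewards. The constant is exact: regret $2\gamma UT+\tilde O(UK\sqrt T)$ is attainable in polynomial time when the order is known, and in quasi-polynomial time when it is not. With an unknown order, the term $4\gamma UT$ is attainable in polynomial time. Under the randomized Exponential Time Hypothesis, and up to quasi-polynomial factors, every constant strictly between $2/e$ and $2$ takes time $\exp(\gamma^{-\Theta(1)})$. Constants below $2/e$ are NP-hard to attain for every fixed $\gamma>0$.

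## 1 Introduction

A platform that can pay only some of its content creators must decide whom to pay and which audience each should serve. Suppose the creators are news commentators on a political spectrum. Readers mostly favor commentators near their own position, but they also care a little about tone and style. The spectrum then explains each reader's satisfaction up to a small error. The platform would like to know how much this error costs.

Ben-Porat, Keinan and Torkan [2] model this task as a combinatorial bandit. The optimal matching is NP-hard to compute in general, but they obtain efficient learners for *single-peaked* (SP) preferences. If the expected rewards are only within $\gamma$ of an SP matrix, entry by entry, their NSP-EMC algorithm has regret
$$O(\gamma UKT)+\tilde O(UKT^{2/3}).$$
Over long horizons the first term dominates. Its source is purely computational, because a learner with unlimited time has regret $\tilde O(U\sqrt{KT})$ on every matrix [2, 6].

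We write the linear term as $a\gamma UT$ and ask for the smallest possible *coefficient* $a$. The proof in [2] gives $a=4K$, and rescaling the hardness reduction of [2] gives $a\ge 2/e$. Neither bound is tight.

### 1.1 Our Contributions

**No coefficient below two.** Our main result excludes every $a<2$ for efficient learners (Theorem 2). A learner that is handed the nearby SP matrix can optimize it, ignore the residual, and lose at most $2\gamma U$ per round. We show that no efficient learner can guarantee to recover any constant fraction of this loss.

**Two is attainable.** We give a learner with regret $2\gamma UT+O(UK\sqrt T\ln T)$ that does not know $\gamma$ (Theorem 7). It runs in polynomial time if the order is known and in quasi-polynomial time otherwise. For an unknown order we also give a polynomial-time learner with coefficient $4$, improving both terms of NSP-EMC (Corollary 9).

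**The cost of going below two.** Every $a>2/e$ becomes attainable if the running time may depend on $\gamma$ (Theorem 10). For arbitrary costs and an unknown order, we obtain the following classification under the randomized Exponential Time Hypothesis (rETH).

| Coefficient | Time, up to a quasi-polynomial factor |
|---|---|
| $a\ge 2$ | independent of $\gamma$ |
| $2/e<a<2$ | $\exp(\gamma^{-\Theta(1)})$ |
| $a<2/e$ | no function of $\gamma$ suffices |

### 1.2 Related Work

**Misspecified bandits.** The closest work is [2], from which we take the model, the notion of valley depth, and the offline solver for SP matrices. Linear regret terms also appear in misspecified linear bandits [11], where the obstacle is statistical.

**Nearly single-peaked preferences.** With unit costs, the offline problem is Chamberlin–Courant committee selection, which is tractable on SP profiles [3]. Work on nearly SP profiles measures distance by, for example, the number of voters or candidates to delete [13, 15]. In our setting every entry may be perturbed, and the question is the additive loss.

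**Approximation algorithms and hardness.** Our lower bound uses the covering gadget of Lund and Yannakakis [12]. Composing it recursively and analyzing the result as a branching process are ideas from lower bounds for group Steiner tree [8, 9]; see [17] for recent work on that problem. The new step is to enforce the composition with SP users who form an arbitrarily small fraction of the population.

Our algorithms borrow the guessing of a middle element from Chekuri and Pál [5], dynamic programming with small representative sets from [4], and the enumerate–round–repair treatment of budgets from [10]. The constant $2/e$ resembles the curvature bound of Sviridenko, Vondrák and Ward [16], where a linear part of the objective is optimized without loss. Theorem 2 shows that their guarantee cannot extend from linear parts to SP parts.

## 2 Problem Definition

### 2.1 Model

Arm $k\in[K]$ has a positive integer cost $c_k\le B$, and $c(S)=\sum_{k\in S}c_k$. A matching $\pi:[U]\to[K]$ is feasible if its image costs at most $B$. In each round the learner plays a feasible matching and sees each user's reward. Rewards lie in $[0,1]$ and are independent and stationary, with mean matrix $\Theta=(\theta_{u,k})$. We assume $T\ge\max\{U,K,3\}$.

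For a nonnegative matrix $M$, let $V(\pi;M)=\sum_u M_{u,\pi(u)}$ and
$$M_u(S)=\max_{k\in S}M_{u,k},\qquad f_M(S)=\sum_u M_u(S),\qquad \mathrm{OPT}_b(M)=\max_{c(S)\le b}f_M(S),$$
with $M_u(\emptyset)=0$. The best matching has value $\mathrm{OPT}(M)=\mathrm{OPT}_B(M)$, so offline we work with sets of arms. The regret is
$$R_T=T\cdot\mathrm{OPT}(\Theta)-\mathbb E\sum_{t\le T}V(\pi_t;\Theta).$$

Let $n=U+K+B$. A learner is *polynomial* or *quasi-polynomial* if its total running time is such a function of $n+T$. As in [2], time polynomial in $B$ is allowed. We use rETH in the form that 3SAT on $m$ variables has no bounded-error algorithm running in time $2^{o(m)}$.

### 2.2 Nearly Single-Peaked Preferences

A matrix is SP with respect to an order $\prec$ on the arms if each row is first nondecreasing and then nonincreasing along $\prec$.

**Definition 1 (Closeness).** For $\gamma\in[0,1/2]$, a matrix $\Theta$ is *$\gamma$-close with respect to $\prec$* if $\|\Theta-P\|_\infty\le\gamma$ for some $P$ that is SP with respect to $\prec$. It is *$\gamma$-close* if this holds for some order.

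**Definition 2 (Coefficient).** A learner has *coefficient* $a\ge0$ if there are a polynomial $p$ and a constant $\alpha>0$ such that, on every $\gamma$-close instance,
$$R_T\le a\gamma UT+p(n)\,T^{1-\alpha}.$$

The *valley depth* of $M$ is
$$\delta_\prec(M)=\max_{u,\ i\preceq j\preceq l}\big(\min\{M_{u,i},M_{u,l}\}-M_{u,j}\big),\qquad \delta(M)=\min_\prec\delta_\prec(M).$$
An SP matrix has depth zero. Hence $\delta_\prec(M)\le2\gamma$ whenever $M$ is $\gamma$-close with respect to $\prec$.

### 2.3 Warm Up: Rescaled Coverage

Any matrix with entries in $\{0,2\gamma\}$ is within $\gamma$ of a constant matrix. The hardness of maximum coverage [7] therefore gives a first bound.

**Proposition 1.** Fix a rational $\gamma\in(0,1/2]$ and $a<2/e$. A polynomial learner with coefficient $a$ on $\gamma$-close unit-cost instances implies $\mathrm{NP}=\mathrm{RP}$. A quasi-polynomial one refutes rETH.

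Such matrices cannot give more, because the greedy algorithm loses at most $2\gamma U/e$ on them. A stronger bound must use the SP part of the matrix against the learner.

## 3 Computational Hardness of Nearly Single-Peaked Instances

**Theorem 2.** Fix $a<2$. Consider learners with coefficient $a$ on unit-cost instances with deterministic rewards. They may be given $\gamma$, $\Theta$, and an SP matrix within $\gamma$ of $\Theta$, together with its order.

1. If such a learner is polynomial, then $\mathrm{NP}=\mathrm{RP}$.
2. Under rETH, there is $\nu=\nu(a)>0$ such that no such learner runs in time $\exp(\gamma^{-\nu})$ times a quasi-polynomial.

The construction has two kinds of users. A small minority, the *guards*, have strong SP preferences that restrict which sets of arms are worth choosing. The others, the *probes*, value each arm at $0$ or $2\gamma$. Under the guards' restrictions, it is hard to tell whether all of the probes or almost none of them can be satisfied.

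### 3.1 A Covering Problem with an Arbitrarily Large Gap

A Label Cover instance is a bipartite graph $(\mathcal V,\mathcal E)$ with a map $\phi_\xi:[q]\to[q]$ on each edge $\xi$. A labeling $\ell:\mathcal V\to[q]$ satisfies the edge $\xi$, with left endpoint $v$ and right endpoint $v'$, if $\phi_\xi(\ell(v))=\ell(v')$. The *value* of the instance is the largest fraction of edges that one labeling satisfies.

We use the following theorem [1, 14]. For every $s>0$ there are a constant $q$ and a polynomial-time reduction from 3SAT that sends satisfiable formulas to instances of value $1$, and unsatisfiable formulas to instances of value at most $s$.

Let $\Omega=\mathcal E\times\{0,1\}^q$. For a vertex $v$ and a label $x$, define
$$C(v,x)=\begin{cases}\{(\xi,z): v\in\xi,\ z_{\phi_\xi(x)}=1\}, & v\text{ on the left},\\ \{(\xi,z): v\in\xi,\ z_x=0\}, & v\text{ on the right}.\end{cases}$$

Fix a height $h$. The arms are the pairs $(\mathbf v,\mathbf x)\in\mathcal V^h\times[q]^h$, and the arms sharing $\mathbf v$ form a *block*. Arm $(\mathbf v,\mathbf x)$ *covers* $(\omega_1,\dots,\omega_h)\in\Omega^h$ if $\omega_i\in C(v_i,x_i)$ for every $i$.

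A set of arms is *causal* if it contains exactly one arm from each block and, for every $i$, the label $x_i$ of that arm depends only on $v_1,\dots,v_i$.

**Lemma 3.** For every $\varepsilon\in(0,1)$ there are constants $s>0$ and $h$ with the following property. If the instance has value $1$, some causal set covers all of $\Omega^h$. If it has value at most $s$, every causal set covers at most an $\varepsilon$ fraction of $\Omega^h$.

In the second case, the number of partial words that cover a random point behaves like a critical branching process. Its mean stays at one, and it has a fixed chance of dying out whenever it is small.

### 3.2 Enforcing Causality with Single-Peaked Users

Order the arms lexicographically, first by $\mathbf v$ and then by $\mathbf x$. Give them unit costs and set $B=|\mathcal V|^h$. Causality relates distant blocks, but in this order it can be checked between neighbors.

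**Lemma 4.** For fixed $h$, one can construct in polynomial time a number $W$ and a collection of guards, each with reward $1$ on an interval of arms and $0$ elsewhere, such that the following holds. The guards' total value is $W$ on every causal set, and at most $W-1$ on every other feasible set.

We then add $N$ probes, spread evenly over $\Omega^h$. Each has reward $2\gamma=1/N$ on the arms covering her point and $0$ elsewhere. All probes together are worth no more than one guard, so violating causality never pays. For large $N$, however, almost every user is a probe. Appendix A contains the proofs.

## 4 Offline Algorithms

A learner knows the reward matrix only through lower and upper bounds. We therefore state the first offline guarantee for a pair of matrices.

**Theorem 5.** Given nonnegative matrices $L\le H$ and an integer budget $0\le b\le B$, one can compute a set $S$ with $c(S)\le b$ such that
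$$f_H(S)\ \ge\ \mathrm{OPT}_b(L)-\delta_\prec(M)\,U\qquad\text{for every }M\text{ with }L\le M\le H. \tag{1}$$
This takes polynomial time if $\prec$ is given. In time $K^{O(\log K)}\mathrm{poly}(U,B)$, one can ensure (1) for all orders simultaneously.

Taking $L=H=\Theta$ gives a loss of at most $2\gamma U$. For a given order, the proof is essentially the projection step of [2]. For an unknown order, we never construct an order at all.

### 4.1 The Split Procedure

For user $u$, let $0=\lambda_0<\lambda_1<\cdots$ list zero and the distinct positive entries of her row in $L$. For each $i\ge1$, create a *demand* $d$ with level $\lambda_i$ and weight $\lambda_i-\lambda_{i-1}$. Given a slack $\delta\ge0$, its *inner* and *outer* sets are
$$A_d=\{k:L_{u,k}\ge\lambda_i\}\ \subseteq\ A_d^+=\{k:H_{u,k}+\delta\ge\lambda_i\}.$$
For a set $D$ of demands, let $\mathrm{in}_D(S)$ be the total weight of those whose inner set meets $S$. Define $\mathrm{out}_D(S)$ likewise with outer sets. Two demands are *adjacent* if their inner sets intersect.

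Suppose we select arm $k$ and remove the demands whose outer set contains it. With enough slack, each remaining connected component lies on one side of $k$ in the hidden order. The components can be solved separately, so we do not need to know which side.

**Algorithm 1: Split$(D,\tau)$.** The output is a set $X_b$ of cost at most $b$, for each $b=0,\dots,B$.

1. Set $X_b=\emptyset$ for all $b$. If $\tau=0$, return.
2. For each arm $k$:
   - Let $D^1,\dots,D^m$ be the components of $\{d\in D:k\notin A_d^+\}$, and compute $(X^i_b)_b=\text{Split}(D^i,\tau-1)$ for each $i$.
   - For each $b\ge c_k$, use knapsack dynamic programming to maximize $\sum_i\mathrm{out}_{D^i}(X^i_{b_i})$ subject to $\sum_i b_i\le b-c_k$. Replace $X_b$ by $\{k\}\cup\bigcup_iX^i_{b_i}$ if this increases $\mathrm{out}_D(X_b)$.

One of the arms tried is the median of an optimal set, so logarithmic depth suffices.

### 4.2 Fixed Pivots and Polynomial Time

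Split is quasi-polynomial because its components depend on all earlier guesses. We can instead split at arbitrary arms, which produces a single tree. These pivots need not be selected, so the nearest selected arms must stand in for them. This costs one more valley depth.

**Theorem 6.** A polynomial-time algorithm, given a nonnegative matrix $M$ but no order, returns a feasible set $S$ with $f_M(S)\ge\mathrm{OPT}(M)-2\delta(M)U$.

Appendix B proves both theorems.

## 5 Online Algorithms

The usual optimistic approach adds a bonus to every entry, which can create deep valleys. However, once an arm is forced into the solution, its column can be changed freely. The column then only gives each user a floor on her reward, and a floor never deepens a valley. Our learner therefore puts a large bonus on one arm at a time.

Let $n_{u,k}$ and $\bar\theta_{u,k}$ be the current sample counts and means. Write $(x)_+=\max\{x,0\}$ and set
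$$w_{u,k}=\sqrt{2\ln T/n_{u,k}},\qquad L=(\bar\Theta-w)_+,\qquad H=\bar\Theta+w,\qquad \mu=\sqrt T/\ln T.$$

**Algorithm 2: Boost-One-Arm.** In round $k\le K$, match every user to arm $k$. In each later round:

1. For each arm $k$, set $\beta^k_u=L_{u,k}+\mu w_{u,k}^2$, $\ L^k_{u,j}=(L_{u,j}-\beta^k_u)_+$ and $H^k_{u,j}=(H_{u,j}-\beta^k_u)_+$.
2. Apply Theorem 5 to $(L^k,H^k,B-c_k)$ to obtain $S_k$. Let $\sigma_k=\sum_u\max\{\beta^k_u,H_u(S_k)\}$.
3. Choose $k$ maximizing $\sigma_k$. Match $u$ to $k$ if $\beta_u^k\ge H_u(S_k)$, and otherwise to her best arm in $S_k$ according to $H$.

**Theorem 7.** On every $\gamma$-close instance, Boost-One-Arm has regret at most $2\gamma UT+O(UK\sqrt T\ln T)$. Each round takes polynomial time if it is given an order with respect to which $\Theta$ is $\gamma$-close. Otherwise each round takes time $K^{O(\log K)}\mathrm{poly}(U,B)$.

Our other offline algorithms transfer to the online problem by the standard explore-then-commit method.

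**Lemma 8.** Fix $a\ge0$. Suppose that on every $\gamma$-close $M\in[0,1]^{U\times K}$, an offline algorithm that is not given $\gamma$ has expected loss at most $(a\gamma+\eta)U$. Then a learner that calls it once has regret at most $(a\gamma+\eta)UT+\tilde O(UK^{1/3}T^{2/3})$.

Combining Lemma 8 with Theorem 6 gives the following.

**Corollary 9.** A polynomial learner that knows neither the order nor $\gamma$ has regret at most $4\gamma UT+\tilde O(UK^{1/3}T^{2/3})$.

## 6 Extension: Coefficients Below Two

In the instances behind Theorem 2, $\gamma$ tends to zero as the instance grows. The next result shows that this is necessary. Let $\kappa=1+\lfloor\log_2(\max_kc_k/\min_kc_k)\rfloor$.

**Theorem 10.** Given $M\in[0,1]^{U\times K}$ and $\eta\in(0,1)$, but no order, a randomized algorithm running in time $K^{O(\kappa^3/\eta^6)}\mathrm{poly}(n)$ returns a feasible set $S$ with
$$\mathbb E f_M(S)\ge\mathrm{OPT}(M)-\big(\delta(M)/e+\eta\big)U.$$

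The algorithm spends a little of its budget on the favorite arms of random users. These arms cut the hidden line into pieces, most of which need only a few arms of the optimal set. Each user's dependence on other pieces is confined to a band of rewards of height $\delta(M)$. Independent rounding loses at most a $1/e$ fraction of that band.

**Corollary 11.** Fix $a\in(2/e,2)$. A learner that is given $\gamma>0$ attains coefficient $a$ in time $\exp(O(\gamma^{-12}))$ times a quasi-polynomial. For fixed $\gamma$ and unit costs, it is polynomial.

Together with Proposition 1 and Theorems 2 and 7, this establishes the table in Section 1.1.

## 7 Discussion

The linear term of [2] can be reduced from $O(\gamma UKT)$ to $2\gamma UT$ and no further. This holds for polynomial learners with a known order, unless $\mathrm{NP}=\mathrm{RP}$. It also holds for quasi-polynomial learners with an unknown order, under rETH.

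Two gaps remain. For strictly polynomial learners with an unknown order, we place the optimal coefficient in $[2,4]$ but do not determine it. By Theorem 5, a gap reduction from 3SAT cannot raise the lower bound unless NP has quasi-polynomial algorithms. In addition, the sublinear term of Theorem 7 exceeds the statistical rate $U\sqrt{KT}$ by a factor of $\tilde O(\sqrt K)$.

## Appendix A: Deferred Proofs from Sections 2 and 3

Both lower bounds use the following simulation.

**Lemma 12.** Suppose a reduction maps each formula to an instance and numbers $Y$ and $\Delta>0$. Suppose $\mathrm{OPT}=Y$ for satisfiable formulas and $\mathrm{OPT}\le Y-\Delta$ otherwise. If a learner has regret at most $(1-\varepsilon)\Delta T$ on these instances, then one simulated run gives a test that accepts satisfiable formulas with probability at least $\varepsilon$ and never accepts the others.

*Proof.* Simulate the learner with deterministic rewards, and accept if some matching has value above $Y-\Delta$. This is impossible for an unsatisfiable formula. For a satisfiable formula, rejection implies that the nonnegative variable $\sum_t(Y-V(\pi_t;\Theta))$ is at least $\Delta T$. By Markov's inequality, this has probability at most $1-\varepsilon$. ∎

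**Proof of Proposition 1.** Feige [7] proves that for every $\varepsilon>0$ it is NP-hard to distinguish two kinds of set systems: those in which some $B$ sets cover the universe, and those in which any $B$ sets cover at most a $1-1/e+\varepsilon$ fraction. Take the elements as users and the sets as arms, with reward $2\gamma$ for membership and $0$ otherwise. This gives $Y=2\gamma U$ and $\Delta=2\gamma U(1/e-\varepsilon)$.

Choose $\varepsilon$ with $a+\varepsilon\le2(1-\varepsilon)(1/e-\varepsilon)$, and a polynomial horizon $T\ge n$ with $p(n)T^{-\alpha}\le\varepsilon\gamma$. Then $R_T\le(1-\varepsilon)\Delta T$. Apply Lemma 12 and repeat the test a constant number of times. ∎

**Proof of Lemma 3.** Set $t=\lceil2/\varepsilon\rceil$, $s=1/(2t^2)$ and $\rho=4^{-t}/2$. Choose $h$ with $(1-\rho)^h\le\varepsilon/2$. For a labeling $\ell$, let
$$m_\ell(\omega)=|\{v:\omega\in C(v,\ell(v))\}|.$$
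For uniform $\omega=(\xi,z)$, each endpoint of $\xi$ contributes with probability $1/2$, and no other vertex contributes. Thus $\mathbb E\,m_\ell=1$ for every $\ell$.

*Completeness.* If $\ell$ satisfies every edge, exactly one endpoint contributes, so $m_\ell\equiv1$. The causal set defined by $x_i=\ell(v_i)$ then covers all of $\Omega^h$.

*Few labelings miss a constant fraction.* Suppose the value is at most $s$, and let $\ell_1,\dots,\ell_r$ be labelings with $r\le t$. For each pair $(i,j)$, the labeling that uses $\ell_i$ on the left and $\ell_j$ on the right satisfies at most an $s$ fraction of the edges. Since $t^2s=1/2$, for at least half of the edges $\xi=(v,v')$ the sets
$$\{\phi_\xi(\ell_i(v)):i\le r\}\quad\text{and}\quad\{\ell_j(v'):j\le r\}$$
are disjoint. For such an edge, with probability at least $4^{-t}$ the vector $z$ is $0$ on the first set and $1$ on the second. Hence
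$$\Pr\big[m_{\ell_1}(\omega)=\dots=m_{\ell_r}(\omega)=0\big]\ge\rho. \tag{2}$$

*Soundness.* A causal set specifies a labeling $\ell_{\mathbf w}$ for each word $\mathbf w$ over $\mathcal V$ of length less than $h$, through $x_i=\ell_{v_1\cdots v_{i-1}}(v_i)$. Draw $\omega_1,\dots,\omega_h$ independently and uniformly. Call a word $v_1\cdots v_i$ *alive* if $\omega_j\in C(v_j,x_j)$ for all $j\le i$. Let $Z_i$ count the alive words of length $i$. Then $Z_0=1$ and
$$Z_{i+1}=\sum_{\mathbf w\text{ alive},\ |\mathbf w|=i}m_{\ell_{\mathbf w}}(\omega_{i+1}).$$
So $(Z_i)$ is a nonnegative martingale, and the random point is covered exactly when $Z_h\ge1$.

Zero is absorbing, so a covered point either has some $Z_i>t$ or has all $Z_i\in[1,t]$. By Doob's maximal inequality, the first event has probability at most $1/t$. By (2), given any history with $1\le Z_i\le t$, we have $Z_{i+1}=0$ with probability at least $\rho$. The second event therefore has probability at most $(1-\rho)^h$. The two bounds sum to at most $\varepsilon$. ∎

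**Proof of Lemma 4.** Consider consecutive blocks $\mathbf v\prec\mathbf v'$ whose longest common prefix has length $i\ge1$, and a threshold $\mathbf y\in[q]^i$. Call an arm of either block *high* if its first $i$ labels are lexicographically at least $\mathbf y$, and *low* otherwise. Create four guards:

- two approve the high arms of $\mathbf v$ and the low arms of $\mathbf v'$;
- one approves the low arms of $\mathbf v$;
- one approves the high arms of $\mathbf v'$.

Each approved set is an interval, possibly empty. If one arm is chosen from each block, the number of satisfied guards is as follows.

| | $\mathbf v'$ low | $\mathbf v'$ high |
|---|---|---|
| $\mathbf v$ low | 3 | 2 |
| $\mathbf v$ high | 2 | 3 |

Do this for all such pairs of blocks and all thresholds, and let $g$ be the number of quadruples. For each block, add $g+1$ guards who approve exactly that block. Set $W=(g+1)B+3g$.

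A set that misses a block has value at most $(g+1)(B-1)+4g=W-1$. A feasible set that meets every block has exactly one arm in each. By the table, its value is $W$ if the two chosen arms in every pair above lie on the same side of every threshold, and at most $W-1$ otherwise. This condition says that the two arms have the same first $i$ labels.

Causal sets satisfy the condition. Conversely, suppose it holds. The blocks beginning with a given word $v_1\cdots v_i$ are consecutive, and neighbors among them share a prefix of length at least $i$. Their chosen arms therefore all have the same first $i$ labels, so the set is causal. ∎

**Proof of Theorem 2.** Choose a rational $\varepsilon\in(0,1)$ with
$$\tfrac a2(1+\varepsilon)+\varepsilon\le(1-\varepsilon)^2,$$
and take $s$ and $h$ from Lemma 3. Reduce the given formula to Label Cover, and build the arms and guards. Let $N_0$ be the number of guards, and let $N$ be the least multiple of $|\Omega|^h$ with $N\ge N_0/\varepsilon$.

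For each point of $\Omega^h$, add $N/|\Omega|^h$ probes with reward $1/N$ on the arms covering that point and $0$ elsewhere. Set $\gamma=1/(2N)$. Replacing every probe's row by the constant $\gamma$ gives an explicit SP matrix within $\gamma$ of $\Theta$. Moreover,
$$2\gamma U=(N+N_0)/N\le1+\varepsilon.$$
The construction takes polynomial time because $q$ and $h$ are constants.

The probes' total value is the covered fraction of $\Omega^h$. By Lemma 4, a non-causal feasible set has total value at most $W$. By Lemma 3, $\mathrm{OPT}=W+1$ for satisfiable formulas and $\mathrm{OPT}\le W+\varepsilon$ otherwise.

Choose a polynomial horizon $T\ge n$ with $p(n)T^{-\alpha}\le\varepsilon$. Then $R_T\le(1-\varepsilon)^2T$, so Lemma 12 applies with $\Delta=1-\varepsilon$. Repeating the test a constant number of times proves part 1.

For part 2, a formula on $m$ variables has $O(m^3)$ distinct clauses. Thus, for large $m$, both $n$ and $1/\gamma$ are at most $m^C$, where $C$ depends only on $a$. With $\nu=1/(2C)$, the test would run in time $\exp(\sqrt m+\mathrm{polylog}\,m)=2^{o(m)}$, contradicting rETH. ∎

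## Appendix B: Deferred Proofs from Section 4

**Proof of Theorem 5.** *Known order.* Define
$$\bar L_{u,k}=\min\Big\{\max_{i\preceq k}L_{u,i},\ \max_{l\succeq k}L_{u,l}\Big\}.$$
This matrix is SP, and $L\le\bar L\le M+\delta_\prec(M)\le H+\delta_\prec(M)$. The SP-Matching algorithm of [2] optimizes an SP matrix with a given order exactly, in time $O(K^2(U+B))$. Apply it to $\bar L$ with budget $b$, returning $\emptyset$ if no arm is affordable. The output satisfies
$$f_H(S)+\delta_\prec(M)U\ge f_{\bar L}(S)=\mathrm{OPT}_b(\bar L)\ge\mathrm{OPT}_b(L).$$

*Unknown order.* Let $\delta\ge0$ be the least number for which some order $\prec^*$ satisfies
$$H_{u,j}+\delta\ge\min\{L_{u,i},L_{u,l}\}\qquad\text{for all }u\text{ and }i\preceq^*j\preceq^*l. \tag{3}$$
Then $\delta\le\delta(M)$ for every $M$ between $L$ and $H$. Also, $\delta$ is zero or has the form $L_{u,i}-H_{u,j}$. We try all nonnegative values of this kind and return the output with the largest $f_H$. It therefore suffices to analyze the correct slack.

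We show by induction on $\tau$ that Split$(D,\tau)$ satisfies
$$\mathrm{out}_D(X_b)\ge\mathrm{in}_D(S)\qquad\text{whenever }c(S)\le b\text{ and }|S|<2^\tau. \tag{4}$$
This is trivial for $S=\emptyset$, which settles $\tau=0$. Otherwise, let $k$ be a median of $S$ under $\prec^*$, and consider the iteration for $k$.

If $k\notin A_d^+$, then (3) implies that $A_d$ lies strictly on one side of $k$. Adjacent demands lie on the same side, so each component $D^i$ lies on one side. Let $S_i=S\cap\bigcup_{d\in D^i}A_d$. These sets are disjoint, do not contain $k$, and have size at most $\lfloor|S|/2\rfloor<2^{\tau-1}$.

The allocation $b_i=c(S_i)$ is therefore admissible. By induction, the candidate built for $k$ has outer value at least
$$\mathrm{out}_D(\{k\})+\sum_i\mathrm{in}_{D^i}(S_i)\ \ge\ \mathrm{in}_D(S).$$
This proves (4).

Now take $D$ to be the set of all demands and $\tau=\lfloor\log_2K\rfloor+1$. Each user's weights telescope, so $\mathrm{in}_D(S)=f_L(S)$ and $\mathrm{out}_D(X)\le f_H(X)+\delta U$. Thus (4) implies (1).

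Inner sets are nonempty, so each choice of $k$ leaves at most $K$ components. Each call does polynomial work and makes at most $K^2$ recursive calls. The stated running time follows. ∎

**Proof of Theorem 6.** The number $\delta=\delta(M)$ is a difference of two entries in one row. We try all nonnegative differences and keep the output with the largest $f_M$, so assume $\delta$ is known. Let $\prec$ be an order attaining it. Create the demands of Section 4.1 with $L=H=M$.

*The tree.* A node is a set $C$ of arms together with some demands whose inner sets lie in $C$. The root has all arms and all demands. At each node, choose any pivot $z\in C$. The node *keeps* those of its demands with $z\in A_d^+$.

If $|C|=1$, the node keeps all its demands and is a leaf. Otherwise, its children are the connected components of the hypergraph on $C$ formed by the inner sets of the remaining demands. Each remaining demand passes to the child containing its inner set.

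One child is $\{z\}$. As in the previous proof, every other child lies strictly on one side of $z$. Every arm forms exactly one leaf, and the tree has fewer than $2K$ nodes.

*Certificates.* A certificate consists of a feasible set $S$ and, for each node $C$, two sets $R_C$ and $W_C$ of at most two arms each. At a leaf we require $R_C=W_C=S\cap C$. At an internal node we require
$$R_C\cup W_C\subseteq\bigcup_{C'\text{ child of }C}R_{C'}.$$
A demand of user $u$ at level $\lambda$, kept at $C$, is *served* if some $j\in W_C$ has $M_{u,j}\ge\lambda-2\delta$. The *score* is the total weight served. Since every $W_C$ is a subset of $S$, the score is at most $f_M(S)+2\delta U$.

*Maximizing the score.* For each node $C$, each choice of $R_C$ and each budget $b$, compute the best score in the subtree of $C$ subject to $c(S\cap C)\le b$. At an internal node, enumerate the $O(K^4)$ pairs $(R_C,W_C)$. Given the pair, each child $C'$ need only satisfy $R_{C'}\supseteq(R_C\cup W_C)\cap C'$. The children then interact only through the budget, so a knapsack computation combines them. This finds an optimal certificate in polynomial time, and we return its set $S$.

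*A certificate of score at least $\mathrm{OPT}(M)$.* Let $S^*$ be optimal. Let $R_C$ consist of the first and last arms of $S^*\cap C$ under $\prec$. Let $W_C$ consist of the last arm of $S^*\cap C$ that is $\preceq z$ and the first that is $\succeq z$. Arms that do not exist are omitted.

Each child is either $\{z\}$ or lies on one side of $z$. Hence each of these arms is first or last among the arms of $S^*$ in its own child, and the certificate is valid.

Consider a demand $d$ of user $u$ at level $\lambda$, kept at $C$, and suppose $s\in S^*\cap A_d$. Then $s\in C$, so some $j\in W_C$ lies weakly between $s$ and $z$. Therefore
$$M_{u,j}\ge\min\{M_{u,s},M_{u,z}\}-\delta\ge\lambda-2\delta.$$
Every demand whose inner set meets $S^*$ is served, so the score is at least $f_M(S^*)$. ∎

## Appendix C: Deferred Proofs from Section 5

**Proof of Theorem 7.** By Hoeffding's inequality, $|\bar\theta_{u,k}-\theta_{u,k}|\le w_{u,k}$ holds throughout with probability at least $1-2UK/T^3$. The complementary event and the first $K$ rounds contribute $O(UK)$ to the regret. On the good event,
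$$\Theta-2w\le L\le\Theta\le H\le\Theta+2w.$$

Fix a later round and an optimal matching $\pi^*$. Let $\prec$ be the given order, or any order with respect to which $\Theta$ is $\gamma$-close. The matrix with entries $(\theta_{u,j}-\beta_u^k)_+$ lies between $L^k$ and $H^k$. Its valley depth under $\prec$ is at most $2\gamma$, because $x\mapsto(x-\beta)_+$ is nondecreasing and $1$-Lipschitz.

Note that $\sigma_k=\sum_u\beta^k_u+f_{H^k}(S_k)$. For $k$ in the image of $\pi^*$, the rest of that image costs at most $B-c_k$. Hence (1) gives
$$\sigma_k\ge V(\pi^*;L)+\mu\sum_{u:\pi^*(u)=k}w_{u,k}^2-2\gamma U.$$
Average over these at most $K$ arms, and use $\frac\mu Kx^2-2x\ge-\frac K\mu$:
$$\max_k\sigma_k\ \ge\ \mathrm{OPT}(\Theta)-2\gamma U+\sum_u\Big(\frac\mu Kw_{u,\pi^*(u)}^2-2w_{u,\pi^*(u)}\Big)\ \ge\ \mathrm{OPT}(\Theta)-2\gamma U-\frac{UK}\mu.$$
The matching $\pi_t$ that is played is feasible, and by its definition
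$$\max_k\sigma_k\le V(\pi_t;\Theta)+\sum_u\big(2w_{u,\pi_t(u)}+\mu w_{u,\pi_t(u)}^2\big).$$

For each user, summing the harmonic series over each arm gives $\sum_{t>K}w^2_{u,\pi_t(u)}\le2K\ln T\,(1+\ln T)$. By Cauchy–Schwarz, $\sum_{t>K}w_{u,\pi_t(u)}=O(\sqrt{KT}\ln T)$. Therefore
$$R_T\le2\gamma UT+\frac{UKT}{\mu}+O\big(\mu UK\ln^2T+U\sqrt{KT}\ln T+UK\big).$$
Substituting $\mu=\sqrt T/\ln T$ gives the bound. Each round makes $K$ calls to Theorem 5, which gives the running time. ∎

**Proof of Lemma 8.** Match all users to each arm for $N=\lceil(T/K)^{2/3}\ln^{1/3}T\rceil$ rounds, stopping if the horizon ends. Then commit to the offline algorithm's output on the empirical matrix $\bar\Theta$, or to any single arm if that output is empty.

With probability at least $1-2UK/T^4$, we have $\|\bar\Theta-\Theta\|_\infty\le\varepsilon$, where $\varepsilon=\sqrt{2\ln T/N}$. In that case $\bar\Theta$ is within $\gamma+\varepsilon$ of an SP matrix. The expected loss per committed round is then at most $(a\gamma+\eta+(a+2)\varepsilon)U$. Both the exploration cost $UKN$ and the term $\varepsilon UT$ are $\tilde O(UK^{1/3}T^{2/3})$. ∎

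## Appendix D: Deferred Proofs from Section 6

**Proof of Theorem 10.** Set
$$\varepsilon=1/\lceil6/\eta\rceil,\qquad r_0=4\kappa^2/\varepsilon^3,\qquad r=\kappa r_0,\qquad m=r/\varepsilon^2+1,\qquad t=m/\varepsilon.$$

*Guessing.* Let $S^*$ be optimal. The algorithm tests all sets of at most $t$ arms, so assume $|S^*|>t$. It also enumerates all candidates for $\delta=\delta(M)$ and for the set $G$ of the $t$ most expensive arms of $S^*$. It returns the best feasible set found, so we analyze only the correct guesses. Let $\prec$ be an order attaining $\delta$.

Let $\bar c$ be the least cost in $G$, and call an arm *cheap* if it lies outside $G$ and costs at most $\bar c$. The set $S'=S^*\setminus G$ consists of cheap arms and costs at most $B'=B-c(G)>0$.

Partition the cheap arms into at most $\kappa$ nonempty classes, where class $j$ has costs in $[b_j,2b_j)$. Let $S'_j$ be the part of $S'$ in class $j$, so that $|S'_j|\le B'/b_j$.

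*Random separators.* Let $p_j(u)$ be a favorite arm of user $u$ in class $j$. Sample each pair $(u,j)$ independently with probability
$$\rho_j=\min\Big\{1,\frac{\varepsilon^2B'}{2\kappa b_jU}\Big\},$$
and let $Z$ consist of the arms $p_j(u)$ of the sampled pairs. Then $\mathbb E\,c(Z)\le\varepsilon^2B'$.

A *gap* is a maximal interval of $\prec$ that avoids $Z$. A user $u$ is *crowded* if, for some $j$, the arm $p_j(u)$ lies in a gap containing more than $r_0$ arms of $S'_j$. We claim that the expected number of crowded users is at most $\varepsilon U$.

Fix $s\in S_j'$, and list the users with $p_j(u)\succeq s$ in increasing order of $p_j(u)$. The arm of the $i$-th user shares a gap with $s$ only if none of the first $i$ users was sampled for class $j$. The same holds on the other side of $s$. So the expected number of users whose arm $p_j(u)$ shares a gap with $s$ is at most
$$2\sum_{i\ge1}(1-\rho_j)^i\le\frac{4\kappa b_jU}{\varepsilon^2B'}.$$
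Summing over $s$ and $j$, the expected number of such pairs $(u,s)$ is at most $4\kappa^2U/\varepsilon^2=r_0\varepsilon U$. Each crowded user belongs to more than $r_0$ pairs, which proves the claim.

*A linear program.* Fix $Z$, and define
$$\beta_u=M_u(G\cup Z),\qquad J_u=\{k:M_{u,k}>\beta_u+\delta\}.$$
No arm of $Z$ lies weakly between two arms of $J_u$, since its value to $u$ would then exceed $\beta_u$. Consider the hypergraph on $[K]$ whose edges are the nonempty sets $J_u$. It follows that each component containing an edge lies within one gap.

Create one *slot* for each component, and $K$ spare slots. Let $g(u)$ be the slot of the component containing $J_u$, or any slot if $J_u=\emptyset$. A *bundle* is a set of at most $r$ cheap arms, possibly empty.

Each slot $g$ chooses a distribution $(x_{g,Q})_Q$ over bundles, subject to $\sum_{g,Q}x_{g,Q}\,c(Q)\le B'$. Writing $y_u(\lambda)=\sum_g\sum_{Q:M_u(Q)\ge\lambda}x_{g,Q}$, we maximize
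$$\Lambda(x)=\sum_u\Big[\beta_u+\int_{\beta_u}^{\beta_u+\delta}\min\{1,y_u(\lambda)\}\,d\lambda+\sum_Qx_{g(u),Q}\big(M_u(Q)-\beta_u-\delta\big)_+\Big].$$
Each integrand is constant on each of at most $K+1$ intervals. Hence this is a linear program of size $K^{O(r)}\mathrm{poly}(n)$, and it does not involve $\prec$.

*Its value.* Give the slot of each component $C$ the union of those sets $S'_j\cap C$ that have size at most $r_0$. Put each remaining arm of $S'$ in its own spare slot. This is a feasible integral solution, and the first two terms for user $u$ sum to
$$\min\big\{\max\{\beta_u,M_u(S')\},\ \beta_u+\delta\big\}.$$
If $M_u(S^*)\le\beta_u+\delta$, this is already at least $M_u(S^*)$.

Otherwise, her best arm $s$ in $S^*$ belongs to $J_u\cap S'_j$ for some $j$, and so $p_j(u)\in J_u$ as well. If she is not crowded, the component containing $J_u$ has at most $r_0$ arms of $S'_j$. Then $s$ is in the bundle of $g(u)$, and the third term supplies the remaining $M_{u,s}-\beta_u-\delta$. Thus
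$$\mathbb E_Z\max_x\Lambda(x)\ge\mathrm{OPT}(M)-\varepsilon U.$$

*Rounding.* Draw one bundle for each slot, independently, from an optimal $x$. Let $X$ be the union of $Z$ and these bundles. For every $\lambda>\beta_u$,
$$\Pr[M_u(X)\ge\lambda\mid Z]\ge1-e^{-y_u(\lambda)}\ge\min\{1,y_u(\lambda)\}-1/e.$$
Use this bound for $\lambda\le\beta_u+\delta$. For larger $\lambda$, count only the bundle drawn by $g(u)$. Integrating over $\lambda$ and summing over users gives $\mathbb E[f_M(G\cup X)\mid Z]\ge\Lambda(x)-\delta U/e$. Therefore
$$\mathbb Ef_M(G\cup X)\ge\mathrm{OPT}(M)-\delta U/e-\varepsilon U. \tag{5}$$

*Restoring the budget.* Given $Z$, the total cost of the bundles has mean at most $B'$ and variance at most $r\bar cB'$. Also,
$$\sqrt{r\bar cB'/\varepsilon}\le\varepsilon B'+(m-1)\bar c.$$
Apply Chebyshev's inequality to the bundles and Markov's inequality to $c(Z)$. With probability at least $1-2\varepsilon$,
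$$c(X)\le(1+2\varepsilon)B'+(m-1)\bar c.$$
If this fails, discard the run. Doing so loses at most $2\varepsilon U$ in expectation.

Otherwise, assign each user to a favorite arm of $G\cup X$, and let the *load* of an arm be its number of users. Make two deletions.

- Delete the $m$ least loaded arms of $G$. This affects at most $mU/t=\varepsilon U$ users and saves at least $m\bar c$.
- Sort $X$ by increasing load per unit cost, and delete the longest prefix of cost at most $2\varepsilon c(X)$. This affects at most $2\varepsilon U$ users. The rest of $X$ costs at most $(1-2\varepsilon)c(X)+\bar c\le B'+m\bar c$.

The resulting set is feasible. By (5), its expected loss is at most $\delta U/e+6\varepsilon U\le(\delta/e+\eta)U$. Since $r\le t=O(\kappa^3/\eta^6)$, the running time is as stated. ∎

**Proof of Corollary 11.** Apply Theorem 10 with $\eta=(a-2/e)\gamma$. Since $\delta(M)$ is at most twice the distance from $M$ to the SP matrices, Lemma 8 gives regret $a\gamma UT+\tilde O(UK^{1/3}T^{2/3})$. We have $\kappa=O(\log n)$, so
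$$K^{O(\kappa^3/\eta^6)}\le\exp\big(O(\gamma^{-6}\log^4n)\big)\le\exp\big(O(\gamma^{-12})\big)\cdot\exp\big(O(\log^8n)\big).$$
For unit costs $\kappa=1$, so the running time is polynomial for each fixed $\gamma$. ∎
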